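\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\al}{\bm{\alpha}}
\newcommand{\one}{\bm{1}}
\newcommand{\zero}{\bm{0}}
\newcommand{\Fz}{\F_{\z}}
\newcommand{\dpps}{d_{\mathrm{PPS}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
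\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Generalized power cones: a short proof of the optimal error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An error bound turns a small constraint violation into a guarantee of closeness to the feasible set. Lin, Lindstrom, Louren\c{c}o and Pong found the optimal error bounds for the generalized power cones by means of facial residual functions. We give a short proof of their theorem, including its optimality assertion. The hardest case follows from one application of the arithmetic--geometric mean inequality to square roots, and the only other tools are separation and Hoffman's lemma. As an application, we recover their description of the automorphisms of these cones.
\end{abstract}

\section{Introduction}

Given a closed convex cone $\K$, a subspace $\cL$ and a vector $\bm a$, the associated conic feasibility problem is
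\begin{equation}\label{feas}\tag{Feas}
\text{find}\quad \x\in\K\cap\V,\qquad\text{where }\V:=\cL+\bm a .
\end{equation}
An \emph{error bound} estimates $\dist(\x,\K\cap\V)$ in terms of $\dist(\x,\K)$ and $\dist(\x,\V)$. Throughout this paper, $\K$ is the generalized power cone
\[
\K=\cP^{\al}_{m,n}:=\{(\bm u,\y)\in\R^m\times\R^n_+ \mid \|\bm u\|\le g(\y)\},
\qquad g(\y):=\prod_{i=1}^n y_i^{\alpha_i},
\]
with $m\ge1$, $n\ge2$ and positive weights $\alpha_1,\dots,\alpha_n$ that sum to one.

Lin, Lindstrom, Louren\c{c}o and Pong \cite[Theorem~3.10]{LLLP} showed that every feasible instance of \eqref{feas} has a H\"olderian error bound. The exponent is $1$, $1/2$ or a partial sum of the $\alpha_i$, according to the face produced by facial reduction, and it is optimal. The use of facial reduction for error bounds goes back to Sturm \cite{Sturm}, and was developed into the framework of facial residual functions in \cite{Lou,LLPexp,LLPp}. See \cite{WLP} for related results on perspective cones and \cite{YLP} for a parallel framework for convex inequalities. We know of no proof of the power cone theorem other than that of \cite{LLLP}. For example, the recent work \cite{DLY} quotes it to obtain quadratic growth at the generic extreme rays.

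These rays, which have exponent $1/2$, are where the difficulty lies. In \cite{LLLP} they are treated by contradiction. A criterion from \cite{LLPexp} supplies a sequence of boundary points, which are projected onto a hyperplane and then onto the ray. Several cases are then excluded using two local quadratic estimates and the behaviour at infinity of two auxiliary functions. Further theorems from \cite{LLPexp,LLPp} convert the outcome into an error bound and certify its optimality.

The theorems below are those of \cite{LLLP}. Our contribution is to simplify the proof in three ways.
\begin{enumerate}
\item We compare each point of $\K$ with an explicit point of the ray, namely the one with the same geometric mean. This gives a single inequality on the whole cone (Lemma~\ref{lem:key}), which both identifies the face and replaces the argument by contradiction. Its proof uses the substitution of square roots into the arithmetic--geometric mean (AM--GM) inequality, an idea we take from Aldaz \cite{Aldaz}; see also Cartwright and Field \cite{CF}.
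\item We estimate the distance to a face by the value of the exposing functional. Hoffman's lemma then gives the error bound directly, and no facial residual functions are needed.
\item We obtain optimality from a straight line through a point of the face, without the optimality theory of \cite{LLPp}.
\end{enumerate}
We keep two ingredients of \cite{LLLP}. Our lines are, up to parametrization, essentially the test curves of \cite[Remarks~3.6 and~3.8]{LLLP}, and the easy estimate for coordinate faces is the one behind \cite[Theorem~3.7]{LLLP}.

Section~\ref{sec:prelim} fixes the terminology, Section~\ref{sec:main} proves the error bounds, and Section~\ref{sec:aut} applies them to automorphisms.

\section{Notation and preliminaries}\label{sec:prelim}

Norms are Euclidean, $\cB(\eta)$ is the closed ball of radius $\eta$ about the origin, and $\one$ is the all-ones vector in $\R^n$. Quotients of vectors are taken entrywise. An \emph{automorphism} of $\K$ is a linear bijection $\bm A$ with $\bm A\K=\K$. The residual of \eqref{feas} is
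\[
\rho(\x):=\max\{\dist(\x,\K),\dist(\x,\V)\}.
\]
A \emph{H\"olderian error bound with exponent $\theta\in(0,1]$} holds if, on each bounded set, $\dist(\x,\K\cap\V)\le\kappa\rho(\x)^\theta$ for some constant $\kappa$. It is \emph{Lipschitzian} if $\theta=1$. We use the same terms with other cones in place of $\K$. To compare with bounds of arbitrary shape, we call $\Phi:\R_+^2\to\R_+$ an \emph{error bound function} for $\K$ and $\V$ if it is nondecreasing in each argument and
\[
\dist(\x,\K\cap\V)\le\Phi(\rho(\x),\|\x\|)\qquad\text{for all }\x.
\]
This class contains the consistent error bound functions of \cite{LL}.

A closed convex cone $\F$ and $\V$ satisfy the \emph{partial polyhedral Slater (PPS) condition} if $\F=\F^1\times\F^2$, where $\F^1$ is polyhedral and $\V$ meets $\F^1\times\ri\F^2$. Either factor may be absent. A \emph{facial reduction step} replaces $\F$ by $\F\cap\{\z\}^\perp$, where $\z\in\F^*\cap\cL^\perp\cap\{\bm a\}^\perp$ and $\F^*$ is the dual cone. The least number of steps, starting from $\K$, after which the PPS condition holds is denoted by $\dpps(\K,\V)$.

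We use Hoffman's lemma \cite{Hoffman} in the following form: for polyhedra $\cP_1,\cP_2$ with a common point, there is $H>0$ such that
\begin{equation}\label{eq:hoffman}
\dist(\x,\cP_1\cap\cP_2)\le H\max\{\dist(\x,\cP_1),\dist(\x,\cP_2)\}\qquad\text{for all }\x.
\end{equation}
The next fact is classical, and \cite{LLLP} quotes it from \cite[Corollary~3]{BBL}. For completeness we include the usual convexity argument (cf.\ \cite{Robinson}).

\begin{lemma}\label{lem:pps}
If $\F\cap\V\ne\emptyset$ and the PPS condition holds, then $\F$ and $\V$ satisfy a Lipschitzian error bound.
\end{lemma}

\begin{proof}
Let $\cP:=\F^1\times\Span\F^2$ and $\cC:=\{(\x^1,\x^2)\mid \x^2\in\F^2+(\F^2)^\perp\}$. Then $\F=\cP\cap\cC$, and there are $\x_0\in\cP\cap\V$ and $r>0$ with $\x_0+\cB(r)\subseteq\cC$. Given $\x$, let $d:=\max\{\dist(\x,\F),\dist(\x,\V)\}$ and let $\bm p$ be the projection of $\x$ onto $\cP\cap\V$. By \eqref{eq:hoffman}, $\|\x-\bm p\|\le Hd$. Hence $\bm p=\bm c+\delta\bm b$ with $\bm c\in\cC$, $\|\bm b\|\le1$ and $0\le\delta\le(H+1)d$. The point
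\[
\frac{r\bm p+\delta\x_0}{r+\delta}=\frac{r\bm c+\delta(\x_0+r\bm b)}{r+\delta}
\]
lies in $\cP\cap\V\cap\cC=\F\cap\V$, and its distance from $\bm p$ is at most $\delta\|\bm p-\x_0\|/r\le(H+1)d\,\|\x-\x_0\|/r$.
\end{proof}

\section{Error bounds for the generalized power cone}\label{sec:main}

We write $\x=(\bm u,\y)$ for primal vectors and $\z=(\bm v,\bm w)$ for dual vectors. Recall the well-known formula
\begin{equation}\label{eq:dual}
\K^*=\{(\bm v,\bm w)\in\R^m\times\R^n_+\mid\|\bm v\|\le g(\bm w/\al)\}.
\end{equation}
Indeed, $\z\in\K^*$ means that $\ip{\bm w}{\y}\ge\|\bm v\|g(\y)$ on $\R^n_+$, which requires $\bm w\in\R^n_+$. If all $w_i>0$, AM--GM gives $\ip{\bm w}{\y}\ge g(\bm w/\al)g(\y)$, with equality at $\y=\al/\bm w$. If some $w_j=0$, letting $y_j\to\infty$ forces $\bm v=\zero$.

The exponent $1/2$ comes from the following inequality.

\begin{lemma}\label{lem:key}
Let $\bm e\in\R^m$ be a unit vector. Every $\x=(\bm u,\y)\in\K$ satisfies
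\begin{equation}\label{eq:key}
\|\x-g(\y)(\bm e,\one)\|^2\le\frac{4\|\x\|}{\min_i\alpha_i}\,\big(\ip{\al}{\y}-\ip{\bm e}{\bm u}\big).
\end{equation}
\end{lemma}

\begin{proof}
Put $t:=g(\y)$ and $M:=4\|\x\|/\min_i\alpha_i$. Since $\|\bm u\|\le t\le\|\x\|$,
\[
\|\bm u-t\bm e\|^2\le2t\,(t-\ip{\bm e}{\bm u})\le M\,(t-\ip{\bm e}{\bm u}).
\]
Next, $(\sqrt{y_i}+\sqrt t)^2\le4\|\x\|\le M\alpha_i$, and AM--GM gives $\sum_i\alpha_i\sqrt{y_i}\ge\sqrt t$. Therefore
\[
\|\y-t\one\|^2\le M\sum_i\alpha_i(\sqrt{y_i}-\sqrt t)^2
=M\Big(\ip{\al}{\y}-2\sqrt t\sum_i\alpha_i\sqrt{y_i}+t\Big)\le M\,(\ip{\al}{\y}-t).
\]
Adding the two displays gives \eqref{eq:key}.
\end{proof}

\subsection{The exposed faces and their exponents}

For $\z=(\bm v,\bm w)\in\K^*\setminus\{\zero\}$, let $\Fz:=\K\cap\{\z\}^\perp$ and $\cI:=\{i\mid w_i>0\}$. The following table divides these vectors into three types and defines an exponent $\theta(\z)$. Its last column is justified in the next proposition.
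\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|l|c|l}
\text{type}&\text{condition}&\theta(\z)&\Fz\\\hline
\text{(a)}&\z\in\partial\K^*,\ \bm v\ne\zero&1/2&\text{the ray }\R_+(-\bm v/\|\bm v\|^2,\ \al/\bm w)\\
\text{(b)}&\z\in\partial\K^*,\ \bm v=\zero&\sum_{i\in\cI}\alpha_i&\{(\zero,\y)\mid\y\in\R^n_+,\ y_i=0\text{ for }i\in\cI\}\\
\text{(c)}&\z\in\inte\K^*&1&\{\zero\}
\end{array}
\]

\begin{proposition}\label{prop:faces}
Let $\z\in\K^*\setminus\{\zero\}$ and $\theta:=\theta(\z)$. Then $\Fz$ is the polyhedral cone listed in the table, and there is $C>0$ such that
\begin{equation}\label{eq:growth}
\dist(\x,\Fz)\le C\|\x\|^{1-\theta}\ip{\z}{\x}^\theta\qquad\text{for all }\x\in\K.
\end{equation}
For types {\rm(a)} and {\rm(b)}, we have $\theta<1$, and there are $\bm f\in\Fz\setminus\{\zero\}$ and $\bm h\in\{\z\}^\perp\setminus\Span\Fz$ such that
\begin{equation}\label{eq:line}
\dist(\bm f+t\bm h,\K)=O(t^{1/\theta})\qquad\text{as }t\downarrow0.
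\end{equation}
\end{proposition}

\begin{proof}
(a) Rescale $\z$ so that $\|\bm v\|=1$. By \eqref{eq:dual}, all $w_i>0$ and $g(\bm w/\al)=1$. Thus $\bm D(\bm u,\y):=(\bm u,(w_iy_i/\alpha_i)_i)$ is an automorphism of $\K$, and $\ip{\z}{\x}=\ip{(\bm v,\al)}{\bm D\x}$. Since $\bm D$ changes norms and distances by bounded factors, we may assume that $\z=(-\bm e,\al)$ with $\|\bm e\|=1$.

Now $\bm f:=(\bm e,\one)$ lies in $\Fz$, and the last factor in \eqref{eq:key} is $\ip{\z}{\x}$. So Lemma~\ref{lem:key} gives both $\Fz=\R_+\bm f$ and \eqref{eq:growth}. Take $\bm h:=(\zero,\bm k)$, where $\bm k\ne\zero$ is orthogonal to $\al=\nabla g(\one)$. Then $g(\one+t\bm k)=1+O(t^2)$, so $\bm f+t\bm h$ is within $O(t^2)$ of the point $(g(\one+t\bm k)\bm e,\one+t\bm k)\in\K$.

(b) As $\z$ is a nonzero boundary point, $\cI$ is a nonempty proper subset of $\{1,\dots,n\}$, and $0<\theta<1$. A point $\x\in\K$ is orthogonal to $\z$ exactly when $y_i=0$ for all $i\in\cI$, and then $\bm u=\zero$. This identifies $\Fz$. For $\x\in\K$, let $\sigma:=(\sum_{i\in\cI}y_i^2)^{1/2}$. Both $g(\y)$ and $\sigma$ are at most $\|\x\|^{1-\theta}\sigma^\theta$, so
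\[
\dist(\x,\Fz)\le\|\bm u\|+\sigma\le2\|\x\|^{1-\theta}\sigma^\theta .
\]
Since $\sigma\le\ip{\z}{\x}/\min_{i\in\cI}w_i$, we get \eqref{eq:growth}. Let $\one_\cI$ be the indicator vector of $\cI$, and take $\bm f:=(\zero,\one-\one_\cI)$ and $\bm h:=(\bm e,\zero)$ with $\|\bm e\|=1$. Then $\bm f+t\bm h+t^{1/\theta}(\zero,\one_\cI)\in\K$, which gives \eqref{eq:line}.

(c) If $r>0$ and $\z+\cB(r)\subseteq\K^*$, then $\ip{\z}{\x}\ge r\|\x\|$ on $\K$. Hence $\Fz=\{\zero\}$ and \eqref{eq:growth} holds.
\end{proof}

\subsection{Deducing the error bounds and their optimality}

We can now prove \cite[Theorem~3.10]{LLLP}. We state its optimality assertion as an explicit lower bound; see also Remark~\ref{rem:opt}.

\begin{theorem}[Optimal error bounds]\label{thm:main}
Let $\K=\cP^{\al}_{m,n}$ and $\V=\cL+\bm a$, and suppose that $\K\cap\V\ne\emptyset$.
\begin{enumerate}[label={\rm(\roman*)}]
\item $\dpps(\K,\V)\le1$.
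\item If $\dpps(\K,\V)=0$, there is a Lipschitzian error bound.
\item Suppose that $\dpps(\K,\V)=1$, and let $\Fz\subsetneq\K$ be the face given by any nonzero $\z\in\K^*\cap\cL^\perp\cap\{\bm a\}^\perp$. Then there is a H\"olderian error bound with exponent $\theta(\z)$, that is, $1/2$ for a ray of type {\rm(a)}, $\sum_{i:w_i>0}\alpha_i$ for a face of type {\rm(b)}, and $1$ for the face $\{\zero\}$. In fact, there is $\kappa>0$ such that
\begin{equation}\label{eq:global}
\dist(\x,\K\cap\V)\le\kappa\,(\|\x\|+\|\bm a\|)^{1-\theta(\z)}\rho(\x)^{\theta(\z)}\qquad\text{for all }\x.
\end{equation}
\item Up to constant factors, these bounds are the best among all error bound functions. Namely, for each $\z$ of type {\rm(a)} or {\rm(b)} and each $\eta>0$, there are $c,s_0>0$ such that every error bound function $\Phi$ for $\K$ and $\{\z\}^\perp$ satisfies
\begin{equation}\label{eq:lower}
\Phi(s,\eta)\ge c\,s^{\theta(\z)}\qquad\text{for all }s\in[0,s_0].
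\end{equation}
Moreover, $\dpps(\K,\{\z\}^\perp)=1$. As for the Lipschitzian bounds, if $\eta>0$ and $\cB(\eta)$ meets $\K\cap\V$, then every error bound function for $\K$ and $\V$ satisfies $\Phi(s,\eta)\ge s$ for all small $s\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $\V$ meets $\inte\K$, the PPS condition holds. Otherwise, separation gives a nonzero $\z\in\K^*$ with $\ip{\z}{\cdot}\le0$ on $\V$. This functional is then constant on the affine space $\V$, and the constant is $0$ because $\V$ meets $\K$. So one facial reduction step leads to $\Fz$, which is polyhedral.

(ii) This is Lemma~\ref{lem:pps}.

(iii) Write $\theta:=\theta(\z)$ and $\rho:=\rho(\x)$, and let $\bm p$ be the projection of $\x$ onto $\K$. Then $\|\bm p\|\le\|\x\|$ and $\dist(\bm p,\V)\le2\rho$. Since $\z$ is orthogonal to $\V$, we have $\ip{\z}{\bm p}\le2\|\z\|\rho$. Applying \eqref{eq:growth} to $\bm p$, and \eqref{eq:hoffman} to $\Fz\cap\V=\K\cap\V$, we obtain
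\[
\dist(\x,\K\cap\V)\le H\max\{\dist(\x,\Fz),\rho\}\le H\big(\rho+C\|\x\|^{1-\theta}(2\|\z\|\rho)^\theta\big).
\]
As $\rho\le\|\x\|+\|\bm a\|$, this implies \eqref{eq:global}.

(iv) Let $\theta:=\theta(\z)$. Take $\bm f,\bm h$ from Proposition~\ref{prop:faces}, scaled by a common positive factor so that $\|\bm f\|<\eta$. Put $\x_t:=\bm f+t\bm h$ and $b:=\dist(\bm h,\Span\Fz)>0$. There is $N>0$ such that, for all small $t\ge0$,
\begin{equation}\label{eq:witness}
\x_t\in\{\z\}^\perp\cap\cB(\eta),\qquad\dist(\x_t,\K)\le Nt^{1/\theta},\qquad\dist(\x_t,\Fz)\ge bt.
\end{equation}
Choosing $t=(s/N)^\theta$ gives $\Phi(s,\eta)\ge b(s/N)^\theta$, which is \eqref{eq:lower}. Since $\theta<1$, \eqref{eq:witness} also excludes a Lipschitzian error bound, so $\dpps(\K,\{\z\}^\perp)=1$ by (i) and (ii).

For the last assertion, $\cB(\eta)$ contains a feasible point and a point outside $\K$. By continuity, each small $s\ge0$ equals $\rho(\x)$ for some $\x\in\cB(\eta)$, and then $s\le\dist(\x,\K\cap\V)\le\Phi(s,\eta)$.
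\end{proof}

\begin{remark}[The formulation of optimality]\label{rem:opt}
Optimality concerns the worst affine space for a given $\z$. It cannot hold for every $\V\subseteq\{\z\}^\perp$, since $\V$ may be a single point.

In \cite{LLLP}, item (iv) is phrased by reference to \cite[Theorem~3.2(b)]{LLPp}, and is proved by verifying two conditions for the function $|\cdot|^\theta$. Our proof does not use that theorem, but both conditions are immediate here, so (iv) also holds in that wording. The first is the asymptotic optimality criterion \cite[Definition~3.1]{LLPp}. It asks for a continuous curve in $\{\z\}^\perp\setminus\Fz$, tending to a nonzero point of $\Fz$, along which $\dist(\cdot,\K)^\theta/\dist(\cdot,\Fz)$ stays bounded. The curve $\x_t$ in \eqref{eq:witness} is one. The second, written $\gamma_{\z,\eta}>0$ in \cite{LLLP}, asks that $\dist(\bm q,\Fz)$ be at most a constant times $\|\bm p-\bm q\|^\theta$ whenever $\bm p\in\partial\K\cap\cB(\eta)$ and $\bm q$ is the projection of $\bm p$ onto $\{\z\}^\perp$. This projection is nonexpansive and fixes $\Fz$, so \eqref{eq:growth} gives
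\[
\dist(\bm q,\Fz)\le\dist(\bm p,\Fz)\le C\eta^{1-\theta}\|\z\|^\theta\|\bm p-\bm q\|^\theta .
\]
\end{remark}

\section{Application: Automorphisms of the generalized power cone}\label{sec:aut}

We finish by recovering \cite[Theorem~4.1]{LLLP}. The idea that automorphisms must preserve optimal exponents comes from \cite{LLPp,LLLP}. The case excluded below is that of a rotated second-order cone.

\begin{theorem}[Automorphisms]
Suppose that $n\ge3$, or that $n=2$ and $\alpha_1\ne\alpha_2$. The automorphisms of $\K$ are exactly the maps
\[
(\bm u,\y)\mapsto\big(g(\bm\lambda)\bm Q\bm u,\ (\lambda_iy_{\pi(i)})_{i=1}^n\big),
\]
where $\bm Q$ is orthogonal, all $\lambda_i>0$, and $\pi$ is a permutation with $\alpha_{\pi(i)}=\alpha_i$ for all $i$.
\end{theorem}

\begin{proof}
Each such map multiplies both $\|\bm u\|$ and $g(\y)$ by $g(\bm\lambda)$, so it is an automorphism.

Conversely, let $\bm A$ be an automorphism. By Theorem~\ref{thm:main} and \eqref{eq:witness}, $\theta(\z)$ is the largest exponent of a H\"olderian error bound for $\K$ and $\{\z\}^\perp$. Hence $\bm A$ permutes the faces $\Fz$ and preserves their exponents as well as their dimensions. Let $\cN:=\{\zero\}\times\R^n_+$. If $n\ge3$, then $\cN$ is the sum of the faces $\Fz$ of dimension at least $2$. If $n=2$, it is the sum of those with $\theta(\z)\notin\{1/2,1\}$. In both cases $\bm A\cN=\cN$. Thus $\bm A$ permutes the extreme rays of $\cN$, and
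\[
\bm A(\bm u,\y)=\big(\bm B\bm u,\ (\ip{\bm d_i}{\bm u}+\lambda_iy_{\pi(i)})_{i=1}^n\big)
\]
for some matrix $\bm B$, vectors $\bm d_i$, numbers $\lambda_i>0$ and permutation $\pi$. The functional $\ip{\bm d_i}{\bm u}+\lambda_iy_{\pi(i)}$ is nonnegative on $\K$, so \eqref{eq:dual} and $n\ge2$ give $\bm d_i=\zero$. Finally, for a unit vector $\bm e$ and $\y\in\inte\R^n_+$, the image of $(g(\y)\bm e,\y)\in\partial\K$ lies in $\partial\K$, that is,
\[
\|\bm B\bm e\|\prod_iy_i^{\alpha_i}=g(\bm\lambda)\prod_iy_{\pi(i)}^{\alpha_i}.
\]
Setting $\y=\one$ shows that $\bm B/g(\bm\lambda)$ is orthogonal, and comparing exponents gives $\alpha_{\pi(i)}=\alpha_i$.
\end{proof}

In these cases it follows, as in \cite{LLLP}, that the automorphism group has dimension $n+m(m-1)/2$. The cone is not homogeneous, since the invariant set $\cN$ contains some but not all of its interior points.

\begin{thebibliography}{99}

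\bibitem{Aldaz} J.~M. Aldaz. Self-improvement of the inequality between arithmetic and geometric means. arXiv:0807.1788, 2008.

\bibitem{BBL} H.~H. Bauschke, J.~M. Borwein, and W.~Li. Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization. \emph{Math. Program.}, 86(1):135--160, 1999.

\bibitem{CF} D.~I. Cartwright and M.~J. Field. A refinement of the arithmetic mean--geometric mean inequality. \emph{Proc. Amer. Math. Soc.}, 71(1):36--38, 1978.

\bibitem{DLY} L.~Ding, H.~Lu, and J.~Yang. On the local linear convergence of operator splitting methods for conic programming. arXiv:2608.16054, 2026.

\bibitem{Hoffman} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 49(4):263--265, 1952.

\bibitem{LLLP} Y.~Lin, S.~B. Lindstrom, B.~F. Louren\c{c}o, and T.~K. Pong. Generalized power cones: optimal error bounds and automorphisms. \emph{SIAM J. Optim.}, 34(2):1316--1340, 2024. arXiv:2211.16142.

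\bibitem{LLPexp} S.~B. Lindstrom, B.~F. Louren\c{c}o, and T.~K. Pong. Error bounds, facial residual functions and applications to the exponential cone. arXiv:2010.16391, 2020.

\bibitem{LLPp} S.~B. Lindstrom, B.~F. Louren\c{c}o, and T.~K. Pong. Optimal error bounds in the absence of constraint qualifications with applications to $p$-cones and beyond. \emph{Math. Oper. Res.}, 50(2):1204--1232, 2025. arXiv:2109.11729. (Theorem numbers as cited in \cite{LLLP}.)

\bibitem{LL} T.~Liu and B.~F. Louren\c{c}o. Convergence analysis under consistent error bounds. arXiv:2008.12968, 2020.

\bibitem{Lou} B.~F. Louren\c{c}o. Amenable cones: error bounds without constraint qualifications. arXiv:1712.06221, 2017.

\bibitem{Robinson} S.~M. Robinson. An application of error bounds for convex programming in a linear space. \emph{SIAM J. Control}, 13(2):271--273, 1975.

\bibitem{Sturm} J.~F. Sturm. Error bounds for linear matrix inequalities. \emph{SIAM J. Optim.}, 10(4):1228--1248, 2000.

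\bibitem{WLP} X.~Wang, B.~F. Louren\c{c}o, and T.~K. Pong. Error bounds for perspective cones of a class of nonnegative Legendre functions. arXiv:2509.26289, 2025.

\bibitem{YLP} M.~Yi, G.~Li, and T.~K. Pong. Error bound for convex inequality systems via error-bound residual functions. arXiv:2612.36997, 2026.

\end{thebibliography}
\end{document}
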